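# Mahalanobis Spatial Outlier Identifiers, and Their Exact Masking Breakdown Points at Moderate and High Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial outlier identifier is made affine invariant by standardizing the data with a scatter matrix. Its *masking breakdown point* (MBP) is known exactly without standardization, but with it only an upper bound has been proposed (Dang and Serfling, 2010). We determine the exact value. Consider $N$ observations in $\mathbb R^d$, $d\ge2$, at most $q$ of them on any hyperplane, and a threshold $\lambda$ with $1/3+2q/(3N)\le\lambda<1$. For *every* scatter statistic defined at the data and for a dense set of replacements, the MBP is the smaller of $\lceil(1-\lambda)N/2\rceil/N$ and the breakdown point of the statistic's *condition number*. The constant $1/3$ cannot be lowered, even for affine equivariant statistics. The restriction on $\lambda$ holds whenever at most $(N-4q)/3$ of the uncontaminated observations are flagged. The main tool is a dimension-free lower bound on the width of a spatial nonoutlier region. We also show that the explosion term in the earlier bound is not valid in general. For data in general position and all $\lambda>d/N$, explicit MBPs follow for the sample covariance and the usual minimum covariance determinant estimators. They follow also for Dümbgen's estimator if $N\ge d+2$ and no two pairwise differences are parallel.

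*AMS 2000 Subject Classification:* Primary 62G35, Secondary 62H99.

*Key words and phrases:* multivariate analysis; outlier identification; spatial depth; masking; breakdown point; shape matrix.

## 1 Introduction

An outlier identifier is computed from the same data that it is meant to screen. A few contaminants may therefore distort it so much that arbitrarily distant points pass as nonoutliers. The smallest fraction of contaminants able to do this is the *masking breakdown point* (MBP). The notion is due to Davies and Gather [4] and Becker and Gather [1], and Dang and Serfling [3] adapted it to identifiers based on depth functions.

Among these, the *spatial* identifier is easy to compute and does not impose elliptical contours. At threshold $\lambda$ its MBP is $\lceil(1-\lambda)N/2\rceil/N$ [3, Theorem 3.5]. Affine invariance requires a preliminary standardization by a scatter statistic $C$, which gives the *Mahalanobis spatial* identifier of Serfling [15]. For this version, [3, Corollary 3.1] states, with a sketch of proof, the upper bound

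$$\mathrm{MBP}\le\min\left\{RBP_{\exp}(C),\ N^{-1}\left\lceil\frac{(1-\lambda)N}{2}\right\rceil\right\},\tag{1}$$

where $RBP_{\exp}(C)$ is the fraction of replacements needed to make the largest eigenvalue of $C$ unbounded.

Later, Serfling and Wang [16] developed a general theory of masking and swamping, which Wang and Serfling [19] applied to the Mahalanobis distance, spatial and projection identifiers. Konen and Paindaveine [9], [10] gave a detailed breakdown analysis of spatial quantiles and M-quantiles, with the inner product held fixed. Under standardization, however, the contaminants influence the inner product as well as the sample. To our knowledge, the exact MBP has not been found in that case.

Here we find it for an *arbitrary* scatter statistic, subject only to a mild condition on its domain. Let $d\ge2$, and let $q$ be the largest number of observations on a hyperplane. For $\lambda\ge1/3+2q/(3N)$ we prove

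$$\mathrm{MBP}=\min\left\{RBP_{\rm cond}(C),\ N^{-1}\left\lceil\frac{(1-\lambda)N}{2}\right\rceil\right\},\tag{2}$$

where $RBP_{\rm cond}(C)$ is the fraction of replacements needed to make the condition number of $C$ unbounded.

One expects a well-conditioned matrix to do no harm. The substance of (2) is the converse: *any* breakdown of the condition number produces masking, and no choice of matrix improves on the unstandardized identifier. The reason is that a spatial nonoutlier region cannot be thin unless the data are tightly clustered, however flat they may be. Related phenomena for extreme spatial quantiles were found by Girard and Stupfler [7], and Singha, Kratz and Vadlamani [17] give moment-free bounds on the norms of such quantiles. What we need is a bound at a fixed threshold that is uniform over directions, contaminants and standardizations.

Section 2 gives definitions. In Section 3 we bound the size of the nonoutlier region, prove (2), and evaluate the MBP for particular scatter statistics. We also show that (2) can fail at any fixed $\lambda<1/3$ for large $N$, give a counterexample to (1), and relate the MBP to the false positive rate at the normal model. Section 4 contains some numerical values.

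## 2 Spatial outlyingness and standardization

Throughout, $d\ge2$, $0<\lambda<1$, and $\mathbb X_N=(X_1,\ldots,X_N)$ is a fixed data set in $\mathbb R^d$. Points are counted with multiplicity, and $q$ is the largest number of the $X_i$ on one hyperplane. A sample is in *general position* if $N\ge d+1$ and no hyperplane contains $d+1$ of its points. For a symmetric positive definite matrix $C$, the condition number is $\kappa(C)=e_{\max}(C)/e_{\min}(C)$, the ratio of its extreme eigenvalues.

**Outlyingness.** Let $S(x)=x/\|x\|$ for $x\ne0$, and $S(0)=0$. For a sample $\mathbb Z=(Z_1,\ldots,Z_N)$, define the outlyingness function and the *nonoutlier region* by

$$O(x,\mathbb Z,C)=\Big\|\frac1N\sum_{i=1}^N S\big(C^{-1/2}(x-Z_i)\big)\Big\|,\qquad \mathrm{NR}(\mathbb Z,C)=\{x:O(x,\mathbb Z,C)\le\lambda\}.$$

The case $C=I_d$ corresponds to the spatial depth of Vardi and Zhang [18] and the spatial quantiles of Chaudhuri [2]. Multiplying $C$ by a positive scalar has no effect, and

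$$\mathrm{NR}(\mathbb Z,C)=C^{1/2}\,\mathrm{NR}(C^{-1/2}\mathbb Z,I_d).\tag{3}$$

**Standardizations.** Scatter statistics often fail to exist at degenerate samples. We therefore call a *standardization* any map $C(\cdot)$ from a set $\mathcal D$ of samples of size $N$ to the symmetric positive definite matrices, such that the following holds.

**(D)** $\mathbb X_N\in\mathcal D$, and for any $k$ of the observations, the replacements for them that give a sample in $\mathcal D$ are dense in $(\mathbb R^d)^k$.

This holds if $C(\cdot)$ is defined everywhere. It also holds if $\mathbb X_N$ is in general position and $C(\cdot)$ is defined at all samples in general position. Neither continuity nor equivariance is assumed. Given $\mathbb Z\in\mathcal D$, the *Mahalanobis spatial identifier* flags the points outside $\mathrm{NR}(\mathbb Z,C(\mathbb Z))$.

**An inequality for signs.** Suppose $x=\|x\|s$ and $y=\|y\|t$, with $\|s\|,\|t\|\le1$. Expanding the product gives

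$$(s-t)'(x-y)=(\|x\|+\|y\|)(1-s't)\ge\tfrac12(\|x\|+\|y\|)\,\|s-t\|^2.\tag{4}$$

In particular, we have the familiar monotonicity property $(S(x)-S(y))'(x-y)\ge0$.

## 3 Masking robustness of the Mahalanobis spatial identifier

### 3.1 Masking breakdown and shape breakdown

Let $\mathbb X_{N,k}$ denote any sample in $\mathcal D$ obtained by replacing $k$ points of $\mathbb X_N$, where a point may be replaced by itself.

In [3], masking breakdown means that points of population outlyingness $O(x,F)$ arbitrarily close to 1 can be made sample nonoutliers. Suppose that $F$ is continuous with support $\mathbb R^d$, that $O(x,F)<1$ for all $x$, and that $O(x,F)\to1$ if and only if $\|x\|\to\infty$. Then, by [3, Theorem 3.1], masking breakdown with $k$ replacements is equivalent to

$$\bigcup_{\mathbb X_{N,k}}\mathrm{NR}\big(\mathbb X_{N,k},C(\mathbb X_{N,k})\big)\ \text{ is unbounded.}\tag{5}$$

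We use (5) as the definition, write $k_M$ for the least $k$ satisfying it, and call $k_M/N$ the MBP.

A sequence of samples, each obtained from $\mathbb X_N$ by $k$ replacements, is called *remote* if the $k$ new points in each sample are distinct and the smallest of their norms tends to infinity. With $\min\emptyset=\infty$, define

$$\begin{aligned}
k_\lambda&=\lceil(1-\lambda)N/2\rceil,\\
k_C&=\min\{k:\ \sup\nolimits_{\mathbb X_{N,k}}\kappa(C(\mathbb X_{N,k}))=\infty\},\\
k_C^*&=\min\{k:\ \kappa(C(\mathbb X^{(n)}_{N,k}))\to\infty\text{ for some remote sequence }\mathbb X^{(n)}_{N,k}\}.
\end{aligned}$$

Thus $k_C\le k_C^*$, and $RBP_{\rm cond}(C)=k_C/N$ is the usual breakdown point of a shape matrix.

### 3.2 Evaluation of the size of the nonoutlier region

The width of a nonempty set $E$ in the unit direction $u$ is $\operatorname{wid}(E,u)=\sup_{x,y\in E}u'(x-y)$. For an integer $p$ with $q\le p<N$, let $\omega_p$ be the smallest width of a closed slab containing $p+1$ points of $\mathbb X_N$. Compactness of the unit sphere gives $\omega_p>0$.

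**Theorem 3.1** *Let $C$ be any symmetric positive definite matrix, and let $\mathbb Z$ differ from $\mathbb X_N$ in at most $k$ points.*

*(i) If $p\ge q$ and $k+p<\lambda N$, then $\mathrm{NR}(\mathbb Z,C)$ is nonempty and, for every unit vector $u$,*

$$\operatorname{wid}(\mathrm{NR}(\mathbb Z,C),u)\ \ge\ \frac{\omega_p}{\lambda}\Big(\lambda-\frac{k+p}{N}\Big)^2\sqrt{\frac{u'Cu}{e_{\min}(C)}}.$$

*(ii) If $\|X_i\|\le\rho$ for all but at most $\ell$ indices, and $k+\ell<k_\lambda$, then every $x\in\mathrm{NR}(\mathbb Z,C)$ satisfies*

$$\|x\|\le\rho\sqrt{\frac{\kappa(C)}{1-\theta^2}},\qquad\text{where }\ \theta=\frac{\lambda N+k+\ell}{N-k-\ell}<1.$$

**Remark 3.1** (a) For $k<\min\{\lambda N-q,k_\lambda\}$, the supremum of the norms of the nonoutliers lies between two positive multiples of $\sqrt{\kappa(C)}$. The multipliers depend on neither the matrix nor the positions of the contaminants. The theorem thus gives the order of the masking effect before breakdown occurs.

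(b) For $k<\lambda N-q$, the widths stay bounded away from zero whatever happens to $C$. This excludes the flattening onto a hyperplane that [3, Remark 3.1] associates with swamping. □

The proof uses two lemmas on an arbitrary sample $\mathbb W=(W_1,\ldots,W_N)$. Put

$$R(w)=\sum_{i=1}^N S(w-W_i),\qquad K=\mathrm{NR}(\mathbb W,I_d)=\{w:\|R(w)\|\le\lambda N\}.$$

The first lemma is a variant of the cone estimate used for the spatial median by Minsker [12]. The second is our main tool.

**Lemma 3.1** *Let $\|W_i-c\|\le\rho$ for all $i$ in a set $I$ of $h$ indices, and let $\|\sum_{i\notin I}S(c-W_i)\|\le b$. If $\theta=(\lambda N+b)/h<1$, then $\|w-c\|\le\rho/\sqrt{1-\theta^2}$ for all $w\in K$.*

**Proof.** Let $w\in K$ with $r=\|w-c\|>\rho$, and put $e=S(w-c)$. For $i\in I$, the angle between $e$ and $w-W_i$ is acute, with sine at most $\rho/r$. For $i\notin I$, monotonicity gives $e'S(w-W_i)\ge e'S(c-W_i)$. Hence

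$$\lambda N\ge e'R(w)\ge h\sqrt{1-\rho^2/r^2}-b,$$

which rearranges to the assertion. □

**Lemma 3.2** *Let $j<\lambda N$ be an integer such that no point occurs more than $j$ times in $\mathbb W$. Then $K\neq\emptyset$. Suppose also that every open ball of radius $r$ centered in the closed convex hull of $K$ contains at most $j$ points of $\mathbb W$. Then, for every unit vector $e$,*

$$\operatorname{wid}(K,e)\ge\frac{2r}{\lambda}\Big(\lambda-\frac jN\Big)^2.$$

**Proof.** Fix $e$, and fix $t$ with $j/N<t<\lambda$. Since $t<1$, the convex functions $\sum_i\|w-W_i\|\mp tN\,e'w$ attain their minima at some points $w_\pm$, the spatial quantiles of index $\pm te$. The subgradient condition provides vectors $s_i^\pm$ with

$$\|s_i^\pm\|\le1,\qquad w_\pm-W_i=\|w_\pm-W_i\|\,s_i^\pm,\qquad\sum_i s_i^\pm=\pm tNe.\tag{6}$$

We first check that $w_\pm$ lie in the closure of $K$. Let $w$ be either point, and let $m\le j$ be its multiplicity in $\mathbb W$. By (6), $\|R(w)\|\le tN+m$, so $w\in K$ if $m=0$. If $m\geq1$, take a unit vector $v$ with $R(w)=-\|R(w)\|v$. As $\eta\downarrow0$,

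$$\|R(w+\eta v)\|\to\big|\,m-\|R(w)\|\,\big|\le\max\{m,tN\}<\lambda N.$$

Thus $w$ is in the closure of $K$, and in particular $K\ne\emptyset$.

The midpoint $c$ of $w_+$ and $w_-$ therefore lies in the closed convex hull of $K$. So the set $J=\{i:\|W_i-c\|\ge r\}$ omits at most $j$ indices. For $i\in J$,

$$\|w_+-W_i\|+\|w_--W_i\|\ge2\|c-W_i\|\ge2r.$$

Put $\Delta_i=s_i^+-s_i^-$. Since $\sum_i\Delta_i=2tNe$ and $\|\Delta_i\|\le2$, we have $\sum_{i\in J}\|\Delta_i\|\ge2(tN-j)$. Apply (4) to each pair $w_+-W_i$, $w_--W_i$, and then the Cauchy–Schwarz inequality:

$$2tN\,e'(w_+-w_-)=\sum_i\Delta_i'(w_+-w_-)\ \ge\ r\sum_{i\in J}\|\Delta_i\|^2\ \ge\ \frac{4r(tN-j)^2}{N}.$$

Hence $\operatorname{wid}(K,e)\ge2r(t-j/N)^2/t$. Now let $t\uparrow\lambda$. □

**Proof of Theorem 3.1.** Scale $C$ so that $e_{\min}(C)=1$, and put $W_i=C^{-1/2}Z_i$.

(i) Let $u_0$ be a unit eigenvector of $C$ with eigenvalue 1. Then $u_0'W_i=u_0'Z_i$. An open interval of length $\omega_p$ contains at most $p$ of the numbers $u_0'X_i$. Hence any open ball of radius $\omega_p/2$ contains at most $k+p$ of the $W_i$, and Lemma 3.2 applies with $j=k+p$ and $r=\omega_p/2$. The assertion follows because, by (3),

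$$\operatorname{wid}(\mathrm{NR}(\mathbb Z,C),u)=\|C^{1/2}u\|\operatorname{wid}\big(K,S(C^{1/2}u)\big).$$

(ii) Since $\|W_i\|\le\|Z_i\|$, Lemma 3.1 applies with $c=0$, $h=N-k-\ell$ and $b=k+\ell$. Now use (3) and $\|C^{1/2}w\|\le\sqrt{\kappa(C)}\,\|w\|$. □

### 3.3 The masking breakdown point for an arbitrary standardization

We can now give the main result.

**Theorem 3.2** *Let $C(\cdot)$ be any standardization, and let $\lambda N>q$.*

*(i) We have*

$$\min\{k_C,k_\lambda\}\le k_M\le\min\{k_C^*,k_\lambda\}.$$

*(ii) If $\lambda\ge\dfrac13+\dfrac{2q}{3N}$, or if $\lambda N>k_C+q$, then*

$$k_M=\min\{k_C,k_\lambda\}.\tag{7}$$

**Remark 3.2** (a) For $C(\cdot)\equiv I_d$ we have $k_C=\infty$, and (i) returns the value in [3, Theorem 3.5] for $\lambda N>q$.

(b) If $k_C^*=k_C$, then (7) holds for every $\lambda>q/N$.

(c) One may prefer to count a sample outside $\mathcal D$ as a breakdown of both the matrix and the identifier. Then $k_C$ and $k_M$ are replaced by their minima with a common number, and (7) remains true. □

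The following lemma handles remote contaminants, without any restriction on their number.

**Lemma 3.3** *Let $\lambda N>q$, let $\mathbb Z^{(n)}$ be a remote sequence, and let $C_n$ be symmetric positive definite with $\kappa(C_n)\to\infty$. Then $\bigcup_n\mathrm{NR}(\mathbb Z^{(n)},C_n)$ is unbounded.*

**Proof.** Suppose that all these regions lie in $\{\|x\|\le B\}$. Scale so that $e_{\max}(C_n)=1$, put $K_n=\mathrm{NR}(C_n^{-1/2}\mathbb Z^{(n)},I_d)$, and fix $r>0$.

Consider a ball of radius $r$ centered in the closed convex hull of $K_n$. By (3), its image under $C_n^{1/2}$ lies in $\{\|x\|\le B+r\}$. The image also lies in a slab of width $2r/\sqrt{\kappa(C_n)}$, which is eventually less than $\omega_q$. For large $n$, therefore, every such image contains no replacement and at most $q$ original points. Also, for large $n$, no point occurs more than $q$ times in $\mathbb Z^{(n)}$.

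Apply Lemma 3.2 with $j=q$, taking for $e$ a unit eigenvector of $C_n$ with eigenvalue 1. This gives

$$2B\ge\operatorname{wid}(\mathrm{NR}(\mathbb Z^{(n)},C_n),e)=\operatorname{wid}(K_n,e)\ge\frac{2r}\lambda\Big(\lambda-\frac qN\Big)^2.$$

As $r$ was arbitrary, we have a contradiction. □

**Proof of Theorem 3.2.** (i) If $k<\min\{k_C,k_\lambda\}$, then Theorem 3.1(ii) with $\ell=0$ shows that (5) fails. This is the lower bound. Lemma 3.3 gives $k_M\le k_C^*$.

It remains to prove (5) for $k=k_\lambda$. The matrix depends on the replacements in an unknown way, so we choose replacements that work for a large set of matrices at once.

Since $N>\lambda N>q$, the data contain two distinct points, and $q\ge2$. Hence $2k<(1-\lambda)N+2<N$, while $N-2k\le\lambda N$. Retain $N-k$ observations, say $X_1,\ldots,X_{N-k}$, with $X_1\ne X_2$. Let $\mathcal A_n$ be the compact set of symmetric matrices with eigenvalues in $[1,n]$, and put

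$$V(A,y)=\sum_{i=1}^{N-k}S(A(y-X_i)).$$

For fixed $n$, we have $\|V(A,y)\|\to N-k$ as $\|y\|\to\infty$, uniformly on $\mathcal A_n$. Moreover, $\|V(A,y)\|<N-k$ if $y$ is off the line through $X_1$ and $X_2$. We may thus choose $y_n$ with $\|y_n\|\ge n+1+\max_i\|X_i\|$ and

$$k<\|V(A,y_n)\|<N-k\qquad\text{for all }A\in\mathcal A_n.$$

For $0<\eta<1$, let $x(A)=y_n-\eta A^{-1}S(V(A,y_n))$, so that $\|x(A)-y_n\|<1$. For replacements $Y_1,\ldots,Y_k$, consider

$$\Big\|V(A,x(A))+\sum_{j=1}^kS\big(A(x(A)-Y_j)\big)\Big\|.\tag{8}$$

If all $Y_j=y_n$, then as $\eta\downarrow0$ this converges to $\|V(A,y_n)\|-k$, uniformly on $\mathcal A_n$. The maximum of this limit over $\mathcal A_n$ is less than $N-2k\le\lambda N$. Fix $\eta$ so small that the maximum of (8) is also less than $\lambda N$.

No argument of $S$ in (8) vanishes. By continuity and compactness, the same inequality holds for all $(Y_1,\ldots,Y_k)$ near $(y_n,\ldots,y_n)$. By (D), we can take such $Y_j$ to be distinct, within distance 1 of $y_n$, and such that the resulting sample $\mathbb Z^{(n)}$ is in $\mathcal D$.

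Let $C_n=C(\mathbb Z^{(n)})$. If $\kappa(C_n)\le n^2$, then some positive multiple $A$ of $C_n^{-1/2}$ belongs to $\mathcal A_n$, and $x(A)$ is a nonoutlier of norm at least $n$. If this happens for infinitely many $n$, then (5) holds. Otherwise $\kappa(C_n)\to\infty$, and since $\mathbb Z^{(n)}$ is remote, (5) follows from Lemma 3.3.

(ii) If $k_C\ge k_\lambda$, then (7) follows from (i). So let $k_C<k_\lambda$, that is, $k_C<(1-\lambda)N/2$. The first condition on $\lambda$ is equivalent to $(1-\lambda)N/2\le\lambda N-q$. Under either condition, therefore, $k_C+q<\lambda N$.

Apply Theorem 3.1(i) with $k=k_C$, $p=q$, and $u$ an eigenvector for the largest eigenvalue. For every $\mathbb X_{N,k}$, the diameter of the nonoutlier region is at least a fixed positive multiple of $\sqrt{\kappa(C(\mathbb X_{N,k}))}$. This is unbounded, so $k_M\le k_C$, and (i) completes the proof. □

### 3.4 Masking breakdown points for selected standardizations

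In this subsection $\mathbb X_N$ is in general position, so that $q=d$, and $\mathcal D$ consists of the samples in general position. Put $h_0=\lfloor(N+d+1)/2\rfloor$. For $\lambda N>d$,

$$k_\lambda\le\lceil(N-d)/2\rceil=h_0-d\le N-h_0+1.\tag{9}$$

#### 3.4.1 Sample covariance and minimum covariance determinant

For $d+1\le h\le N$, the minimum covariance determinant (MCD) estimator $(m_h,C_h)$ of Rousseeuw [14] consists of the mean and covariance matrix (with divisor $h$) of an $h$-point subsample having least covariance determinant. In case of ties, we average over the minimizing subsamples. In particular, $C_N$ is the sample covariance matrix.

We need the following standard fact (see [14] and Lopuhaä and Rousseeuw [11]):

$$m_h,\ C_h,\ C_h^{-1}\ \text{ are bounded over all }\mathbb X_{N,k}\quad\text{if }k<\min\{N-h+1,\,h-d\}.\tag{10}$$

Indeed, each $h$-point subsample then contains $d+1$ original points, which bounds its smallest eigenvalue from below. Some subsample contains only original points, which bounds the least determinant from above. So the largest eigenvalue of a minimizing subsample is bounded, and its mean is within a bounded distance of an original point.

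**Corollary 3.1** *For $\mathbb X_N$ in general position, $h_0\le h\le N$ and $\lambda N>d$, standardization by $C_h$ gives*

$$k_M=\min\{N-h+1,\ k_\lambda\}.$$

*In particular, $k_M=1$ for the sample covariance matrix, and $k_M=k_\lambda$ for $h=h_0$.*

**Proof.** By (9) and (10), $k_C\ge\min\{N-h+1,k_\lambda\}$. Next fix a unit vector $e$, and place $N-h+1$ replacements within distance 1 of $ne$, keeping general position. Since $2h\ge N+2$, every $h$-point subsample contains both a replacement and an original point. Its variance along $e$ tends to infinity with $n$, while its variances orthogonal to $e$ stay bounded. Hence $k_C^*\le N-h+1$, and Theorem 3.2(i) applies. □

**Remark 3.3** The explosion term in (1) is not valid in general. Let $d<\lambda N<N-2$, and take the affine equivariant statistic

$$C=(\det C_N/\det C_{h_0})^{1/d}\,C_{h_0}.$$

Its determinant is that of the sample covariance matrix, so one distant replacement makes it explode. Yet it defines the same identifier as $C_{h_0}$, for which $k_M=k_\lambda\ge2$. In the other direction, $C_N/\operatorname{tr}C_N$ never explodes but has $k_M=1$. □

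#### 3.4.2 Dümbgen's shape estimator

Put $P=\binom N2$. The estimator of Dümbgen [5], which is Tyler's shape matrix of the pairwise differences, is the solution $C$ with determinant 1 of

$$\frac dP\sum_{i<j}S\big(C^{-1/2}(Z_i-Z_j)\big)\,S\big(C^{-1/2}(Z_i-Z_j)\big)'=I_d.\tag{11}$$

There is a unique such solution if the differences are nonzero and every linear subspace of dimension $s$, $0<s<d$, contains fewer than $sP/d$ of them (Kent and Tyler [8], Dümbgen and Tyler [6]).

In general position, an $s$-dimensional flat contains at most $s+1$ points, so such a subspace contains at most $sN/2$ differences. The estimator therefore exists on $\mathcal D$ if $N\ge d+2$.

**Theorem 3.3** *Let $\mathbb X_N$ be in general position, with $N\ge d+2$ and no two of the differences $X_i-X_j$, $i<j$, parallel. Put*

$$k_D=\min\Big\{k\ge1:\ \binom{N-k}2\le\Big(1-\frac1d\Big)\binom N2+1\Big\}.$$

*Then Dümbgen's estimator has $k_C=k_C^*=k_D$, and $k_M=\min\{k_D,k_\lambda\}$ whenever $\lambda N>d$.*

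**Remark 3.4** As $N\to\infty$, $k_D/N\to1-\sqrt{1-1/d}$, the contamination breakdown point found in [6] at smooth distributions. The proof is a finite sample form of the subspace counting used there. □

**Proof of Theorem 3.3.** Let $T_k=P-\binom{N-k}2$ be the number of pairs involving a replacement. Then $k_D$ is the least $k\ge1$ with $T_k+1\ge P/d$.

Let $1\le k<k_D$, and suppose that the solutions $C_n$ for some sequence of samples $\mathbb X_{N,k}$ satisfy $\kappa(C_n)\to\infty$. Along a subsequence, the replaced indices are fixed, and $C_n^{-1/2}$ scaled to operator norm 1 converges to a symmetric matrix. Its kernel $U$ has some dimension $s$ with $0<s<d$.

Let $n_U$ be the number of differences of retained points that lie in $U$. For each other difference of retained points, the sign in (11) converges to a unit vector in $U^\perp$. Multiply (11) by the orthogonal projection on $U^\perp$, take traces, and pass to the limit. This gives $(d/P)(P-T_k-n_U)\le d-s$, whence

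$$T_k+n_U\ge sP/d>s(T_k+1).$$

For $s=1$, this contradicts $n_U\le1$. For $s\ge2$, it gives $n_U>(s-1)T_k\ge s(N-1)/2$, whereas general position gives $n_U\le s(N-k)/2$. Hence $k_C\ge k_D$.

Now let $k=k_D$. Since $P\ge6$, we have $T_{N-3}+1=P-2\ge P/d$, so $k\le N-3$. Retain $N-k$ points including $X_1,X_2,X_3$, and put $e=S(X_1-X_2)$. Place the $j$th replacement within distance 1 of $jne$, keeping general position. This sequence is remote, and the directions of all $T_k$ new differences tend to $\pm e$.

If $\kappa(C_n)\not\to\infty$, then along a subsequence the scaled matrices $C_n^{-1/2}$ converge to a nonsingular $A$. Evaluating the limit of (11) as a quadratic form at $a=S(Ae)$ gives

$$\frac Pd\ \ge\ T_k+1+\sum_{i=1}^2\big[a'S(A(X_3-X_i))\big]^2.$$

Since $T_k+1\ge P/d$, both squares vanish. Subtraction yields $a'A(X_1-X_2)=0$, which is false. Thus $k_C^*\le k_D$, and Theorem 3.2(i) gives the last assertion. □

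#### 3.4.3 Sharpness of the condition on the threshold

The condition $\lambda N>k_C+d$ in Theorem 3.2(ii) is best possible to within one observation.

**Theorem 3.4** *Let $\mathbb X_N$ be in general position, and suppose that $k<k_\lambda$ and $d<\lambda N<k+d-1$. Then there is an affine equivariant, permutation invariant standardization with $k_C=k$ and $k_M=k_\lambda$.*

**Remark 3.5** For fixed $d$ and $\lambda<1/3$, the choice $k=\lceil\lambda N\rceil$ meets these conditions for all large $N$. The MBP then tends to $(1-\lambda)/2$, while the right side of (2) tends to the smaller value $\lambda$. Hence the constant $1/3$ cannot be lowered. □

**Proof of Theorem 3.4.** Put $h=k+d$. By (9), $\min\{N-h+1,h-d\}=k$. For a constant $L$ to be chosen, let

$$E(\mathbb Z)=\{x:\|C_{h_0}(\mathbb Z)^{-1/2}(x-m_{h_0}(\mathbb Z))\|\le L\},$$

and define

$$C(\mathbb Z)=\begin{cases}C_h(\mathbb Z),&\text{if }\mathrm{NR}(\mathbb Z,C_h(\mathbb Z))\subset E(\mathbb Z),\\ C_{h_0}(\mathbb Z),&\text{otherwise.}\end{cases}$$

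This statistic is affine equivariant and permutation invariant. With fewer than $k_\lambda$ replacements, both $E(\mathbb Z)$ and $\mathrm{NR}(\mathbb Z,C_{h_0}(\mathbb Z))$ are uniformly bounded, by (9), (10) and Theorem 3.1(ii). Together with Theorem 3.2(i), this gives $k_M=k_\lambda$. Also, $k_C\ge k$ by (10). We show that $k_C\le k$ for large $L$.

Retain any $N-k$ observations. There is a hyperplane $H$ through $d$ of them such that the numbers of retained points on its two sides differ by at most one. To find it, rotate a hyperplane through a half turn about $d-1$ retained points. It meets the others one at a time, and the difference between the two counts is reversed at the end.

Let $\nu$ be a unit normal to $H$, and choose $y\in H$ on no other hyperplane spanned by $d$ retained points. Form samples $\mathbb Z^{(n)}\in\mathcal D$ whose $k$ replacements all tend to $y$. Let $I$ index these replacements and the $d$ retained points on $H$.

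In the limiting configuration, $I$ gives the only $h$-point subsample with singular covariance matrix. So it is the MCD subsample for large $n$. Its mean $m^{(n)}$ tends to a point of $H$, and its covariance matrix $C^{(n)}$ tends to a matrix of rank $d-1$ with kernel spanned by $\nu$. Consequently,

$$\kappa(C^{(n)})\to\infty,\qquad e_{\min}(C^{(n)})^{1/2}\,(C^{(n)})^{-1/2}\to\nu\nu'.$$

Put $W_i=(C^{(n)})^{-1/2}(Z^{(n)}_i-m^{(n)})$. Then $\sum_{i\in I}\|W_i\|^2=hd$. For $i\notin I$, $S(W_i)$ tends to $\nu$ or $-\nu$, according to the side of $H$ on which the point lies. Hence $\lim_n\|\sum_{i\notin I}S(W_i)\|\le1$.

Fix $b$ with $1<b<h-\lambda N$. For large $n$, Lemma 3.1 applies with this $b$, with $c=0$ and with $\rho=\sqrt{hd}$. Since $m^{(n)}$ and $C^{(n)}$ are bounded, the regions $\mathrm{NR}(\mathbb Z^{(n)},C^{(n)})$ eventually lie in one bounded set. By (9) and (10), we can choose $L$ so that every $E(\mathbb Z^{(n)})$ contains this set. Then $C(\mathbb Z^{(n)})=C^{(n)}$ for large $n$, and $k_C\le k$. □

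### 3.5 Selection of the outlier threshold

Thresholds are chosen so that few uncontaminated observations are flagged. This alone puts them in the range of Theorem 3.2(ii), with no model assumptions.

**Corollary 3.2** *Let $C(\cdot)$ be any standardization. If the identifier computed from $\mathbb X_N$ flags at most $(N-4q)/3$ of the points of $\mathbb X_N$, then $\lambda\ge1/3+2q/(3N)$ and $k_M=\min\{k_C,k_\lambda\}$.*

**Proof.** Put $W_i=C(\mathbb X_N)^{-1/2}X_i$. Let $I$ index the unflagged points, let $c$ be the mean of $W_i$, $i\in I$, and put $\sigma=\sum_{i\in I}\|W_i-c\|$. We have $|I|\ge(2N+4q)/3>q$, so $\sigma>0$.

For $l\notin I$, monotonicity gives

$$\sum_{i\in I}(W_i-c)'S(W_i-W_l)\ge\sum_{i\in I}(W_i-c)'S(c-W_l)=0.$$

Dropping these terms and symmetrizing the others, we obtain

$$\lambda N\sigma\ \ge\ \sum_{i\in I}(W_i-c)'R(W_i)\ \ge\ \frac12\sum_{i,l\in I}\|W_i-W_l\|\ \ge\ \frac{|I|}2\,\sigma.$$

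Thus $\lambda N\ge(N+2q)/3$. This exceeds $q$, since the hypothesis forces $N\ge4q$, and Theorem 3.2(ii) applies. □

### 3.6 Threshold and MBP at the multivariate normal model

An explicit link between the false positive rate and the MBP of this identifier was left open in [3, Section 3.7]. By affine invariance, we take the ideal distribution to be $G_0=N(0,I_d)$, where the population outlyingness is $O(x,G_0)=\|ES(x-X)\|$, $X\sim G_0$. Möttönen, Oja and Tienari [13] express this function in hypergeometric form. An equivalent integral is more convenient here.

**Lemma 3.4** *We have $O(x,G_0)=g_d(\|x\|)$, where $g_d(0)=0$ and*

$$g_d(r)=\sqrt{\frac2\pi}\int_0^r\Big(1-\frac{z^2}{r^2}\Big)^{(d-1)/2}e^{-z^2/2}\,dz\ \le\ \frac r{\sqrt{r^2+d-1}},\qquad r>0.$$

**Proof.** Write $S(y)=\sqrt{2/\pi}\int_0^\infty y\,e^{-t^2\|y\|^2/2}\,dt$. For $Y\sim N(x,I_d)$ and $r=\|x\|$,

$$E\big[Ye^{-t^2\|Y\|^2/2}\big]=x\,(1+t^2)^{-d/2-1}\exp\Big(-\frac{r^2t^2}{2(1+t^2)}\Big).$$

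Fubini's theorem and the substitution $z=rt/\sqrt{1+t^2}$ give the formula. The bound follows from $1-v\le e^{-v}$ on extending the integral to $(0,\infty)$. □

The function $g_d$ is strictly increasing. So the threshold with false positive rate $\alpha\in(0,1)$ is $\lambda=g_d(Q)$, where $Q^2$ is the $(1-\alpha)$th quantile of $\chi^2_d$.

**Corollary 3.3** *For normal samples and the threshold $\lambda=g_d(Q)$, the following limits hold almost surely as $N\to\infty$.*

*(i) With the MCD estimator $C_{h_0}$, the MBP tends to*

$$\varepsilon(d,\alpha)=\frac{1-g_d(Q)}2\ \ge\ \frac12\Big(1-\frac Q{\sqrt{Q^2+d-1}}\Big).\tag{12}$$

*(ii) With Dümbgen's estimator, the MBP tends to $\min\{\varepsilon(d,\alpha),\,1-\sqrt{1-1/d}\}$.*

*For fixed $\alpha$ and $d\to\infty$, the first limit tends to $(2-\sqrt2)/4\approx0.146$ and the second to 0.*

**Proof.** Almost surely, the samples are in general position and have no parallel differences. Parts (i) and (ii) then follow from Corollary 3.1, Theorem 3.3 and Lemma 3.4. As $d\to\infty$ we have $Q^2/d\to1$, and dominated convergence gives $g_d(Q)\to\sqrt{2/\pi}\int_0^\infty e^{-z^2}dz=1/\sqrt2$. □

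### 3.7 Conclusions and comments

For $\lambda\ge1/3+2q/(3N)$, the standardization affects the MBP only through the breakdown point of its condition number. Implosion in some directions is as damaging as explosion in others, while a failure of overall scale is harmless. To preserve the MBP of the spatial identifier at such a threshold, it is necessary and sufficient that $k_C\ge k_\lambda$.

At lower thresholds with $\lambda>q/N$, the bounds of Theorem 3.2(i) still hold, and they give the exact value for the estimators of Sections 3.4.1 and 3.4.2. Theorem 3.4 shows that (7) does not extend to all standardizations there. We have not treated $\lambda\le q/N$.

## 4 A brief numerical illustration

The experiment in [3] has $N=100$ and $d=2$, with threshold $0.95$ under the sample covariance matrix and $0.96$ under the MCD. At these thresholds, Corollary 3.1 gives MBPs of exactly $0.01$ and $0.02$, the latter for any $h$ with $51\le h\le99$.

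Table 1 shows the effect of dimension at the normal model.

| $d$ | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| $Q^2$ | 9.21 | 15.09 | 23.21 | 37.57 | 135.81 |
| Lower bound (12), MCD | 0.025 | 0.055 | 0.075 | 0.092 | 0.119 |
| $1-\sqrt{1-1/d}$ | 0.292 | 0.105 | 0.051 | 0.025 | 0.005 |

Table 1: The quantities in Corollary 3.3 for $\alpha=0.01$. The last two rows are rounded down.

For $d=10$, $20$ and $100$, the last row is the limiting MBP under Dümbgen's estimator. In these dimensions the choice of standardization matters considerably, and the MCD version has a much higher MBP than the bivariate case would suggest.
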